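# Regularization by inactive constraints: the trust region and affine scaling interior point method at nonisolated solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trust region and affine scaling interior point method (TRAM) of Coleman and Li weights each linear inequality constraint by the absolute value of a least squares multiplier. The weights of the inactive constraints vanish at a solution. It is shown that they can nevertheless regularize the method when the solution is not isolated.

The objective is assumed to be three times continuously differentiable. The minimizer is assumed to satisfy linear independence, strict complementarity and quadratic growth. To first order, the smallest eigenvalue of the model Hessian is then given by an explicit curvature function of the solution set. If this function is positive, TRAM with exact subproblem solutions is locally quadratically convergent. If it takes a negative value, this property fails.

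For convex problems the criterion is one of phase retrieval. Local quadratic convergence holds at all such minimizers of all convex objectives if and only if every unit vector is determined, up to sign, by the absolute values of its inner products with the constraint normals. In $n\ge2$ variables this is true for $2n-2$ or more generic constraints, and false for simple bounds. Convex quadratic objectives need no such condition.

**Key words.** trust region – interior point method – affine scaling – nonisolated solutions – phase retrieval

## 1. Introduction

Redundant variables and symmetries produce minimization problems whose solutions form a continuum. Near such a solution the Newton matrix is almost singular, and often indefinite. The usual remedy is to add a regularizing term that vanishes with the residual. Under an error bound, this gives quadratic convergence of the Levenberg-Marquardt method [14], of regularized Newton methods for convex functions [7], and of cubic regularization [15]. Proximal Newton methods are treated in [6], and primal-dual path following methods in [13].

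A trust region does not supply such a term. Rebjock and Boumal [9] observed that an exact subproblem solution can be long at points arbitrarily close to a manifold of minimizers. For unconstrained problems they recovered superlinear convergence, of any order below two, by truncating conjugate gradient iterations [10]. The local analyses of affine scaling Newton methods in [3–5] assume second order sufficiency, which makes the solution isolated.

This paper concerns the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad Ax\ge b, \tag{1}$$

where $A^T=[a_1,\dots,a_m]$ and the feasible region $\mathcal F$ has a nonempty interior. The method TRAM of Coleman and Li [4] adds a multiple of $a_ia_i^T$ to the Hessian for every constraint, active or not. The coefficient is proportional to the absolute value of a least squares multiplier. For an inactive constraint it is of the order of the residual, and in [4] it is an error small enough to preserve quadratic convergence. But this is also the order of a Levenberg-Marquardt parameter. We therefore ask: *when do the inactive constraints regularize TRAM well enough to give quadratic convergence to a nonisolated solution?*

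Assume that $f$ is $C^3$, and that linear independence, strict complementarity and quadratic growth hold at the minimizer. The answer is then given by the sign of a function $K$. It compares the added terms with the curvature of the solution set and the variation of the multipliers along it.

- If $K>0$, exact trust region steps converge quadratically, although $f$ may be nonconvex and no regularization is added (Theorem 2).
- If $K$ takes a negative value, local quadratic convergence fails (Theorem 3).
- The polyhedra on which all convex objectives are covered are exactly those whose normals allow phase retrieval of unit vectors (Theorem 4).
- Convex quadratic objectives are covered on every polyhedron (Theorem 5).

Explicitly regularized methods need no condition such as $K>0$. The results here identify when an existing exact trust region method attains their rate without modification.

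Several tools are borrowed. The manifold structure of the solution set, and the role of negative eigenvalues, come from [9]. The comparison of a step with the vector to the nearest solution follows [7,14], and the summation of step lengths follows [1]. The phase retrieval condition is a variant of the complement property of Balan, Casazza and Edidin [2].

The method and the function $K$ are described in §2. The model Hessian is analyzed in §3, local convergence in §4, and convex problems in §5. Some limitations are discussed in §6.

## 2. TRAM and the curvature function

Let $\sigma_i(x)=a_i^Tx-b_i$ and $D(x)=\operatorname{diag}(\sigma_i(x))$. The least squares multiplier of [4] is $\lambda(x)=(AA^T+D(x))^{-1}A\nabla f(x)$. Its residual $r(x)$ satisfies

$$r(x)=\nabla f(x)-A^T\lambda(x),\qquad Ar(x)=D(x)\lambda(x). \tag{2}$$

The projected gradient direction of [4] is $g=-r$. Norms without a subscript are Euclidean. At $x\in int(\mathcal F)$, let $C=\operatorname{diag}(|\lambda_i(x)|)$ and

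$$G=I+A^TD^{-1}A,\qquad M=\nabla^2f+A^TD^{-1}CA,\qquad \|d\|_G^2=d^TGd. \tag{3}$$

By (2), $Gr=\nabla f$. The trust region subproblem is

$$\min_d\ \phi(d)=\nabla f^Td+\tfrac12d^TMd\quad\text{subject to}\quad\|d\|_G\le\Delta. \tag{4}$$

Let $p$ be a solution, of least $G$-norm if there are several. By [8], there is a $\nu\ge0$ with

$$(M+\nu G)p=-\nabla f,\qquad M+\nu G\succeq0,\qquad \nu(\Delta-\|p\|_G)=0. \tag{5}$$

If $\beta$ is the stepsize to the boundary of $\mathcal F$ along $p$, the damped step is

$$p^*=\alpha p,\qquad \alpha=\theta\min\{1,\beta\},\qquad 0<\theta_0\le\theta<1,\qquad 1-\theta\le\chi_\theta\|r(x)\|, \tag{6}$$

with constants $\theta_0$ and $\chi_\theta$. The choice $\theta=\max(\theta_0,1-\|D\lambda\|_\infty)$ suggested in [4] satisfies the last inequality, by (2).

Let $\psi(d)=\nabla f^Td+\frac12d^T\nabla^2f\,d$, so that $\psi\le\phi$. Global convergence in [4] rests on two decrease conditions for the step $s$.

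- (AS.1) requires $\psi(s)<\beta_{cs}\phi(g^*)$, where $0<\beta_{cs}<1$ and $g^*$ is a damped multiple of $g$ lying in the trust region.
- (AS.2) is the same condition with a constant $0<\beta_{df}<1$ and a perturbed matrix $\tilde D$ in place of $D$. One has $\tilde D=D$ unless $\sigma_i<-\lambda_i$ for some $i$.

The third condition of [4], (AS.3), is satisfied by $p^*$. We consider TRAM with exact Hessians and with $p^*$ as the preferred step (Fig. 1).

> Let $0<\mu<\eta<1$, $0<\gamma_1<1<\gamma_2$, $x_0\in int(\mathcal F)$ and $\Delta_0>0$.
>
> **Step 1.** Stop if $r(x_k)=0$. Otherwise compute $p_k^*$ from (4) and (6).
>
> **Step 2.** Set $s_k=p_k^*$ if this step satisfies (AS.1) and (AS.2). Otherwise choose any strictly feasible step that does.
>
> **Step 3.** Let $\rho_k=(f(x_k+s_k)-f(x_k))/\psi_k(s_k)$. Set $x_{k+1}=x_k+s_k$ if $\rho_k>\mu$, and $x_{k+1}=x_k$ otherwise.
>
> **Step 4.** Choose $\Delta_{k+1}$ in $(0,\gamma_1\Delta_k]$ if $\rho_k\le\mu$, in $[\gamma_1\Delta_k,\Delta_k]$ if $\mu<\rho_k<\eta$, and in $[\Delta_k,\gamma_2\Delta_k]$ if $\rho_k\ge\eta$.

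**Fig. 1.** TRAM with exact subproblem solutions

Let $x_*$ be a local minimizer of (1) and let $f_*=f(x_*)$. Denote the active and inactive index sets at $x_*$ by $\mathcal A$ and $\mathcal I$. Let $A_0$ consist of the active rows of $A$, and let $V$ be its null space. Let $\mathcal S$ be the set of local minimizers with value $f_*$, and put $\epsilon(x)=\operatorname{dist}(x,\mathcal S)$. Continuing the numbering of [4], we assume the following.

**(AS.4)** The function $f$ is $C^3$ on an open set containing $x_*$. The rows of $A_0$ are linearly independent, and their Lagrange multipliers are positive.

**(AS.5)** There is a $c>0$ such that $f(x)-f_*\ge c\,\epsilon(x)^2$ for all $x\in\mathcal F$ near $x_*$.

**Definition.** TRAM is *locally quadratically convergent at $x_*$* if, for every $\Delta_0>0$, there are a neighborhood $U$ of $x_*$ and a constant $\chi$ such that every run started in $U\cap int(\mathcal F)$ with radius $\Delta_0$ satisfies

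$$\|x_{k+1}-x_k\|\le\chi\,\epsilon(x_k),\qquad \epsilon(x_{k+1})\le\chi\,\epsilon(x_k)^2\qquad\text{for all }k\ge0. \tag{7}$$

Under (AS.4), $AA^T+D(x_*)$ is positive definite, so $\lambda$ and $r$ are $C^2$ near $x_*$. At a nearby point $y\in\mathcal S$, the vector $\lambda(y)$ is the Lagrange multiplier and $r(y)=0$. Since $\lambda_i(y)>0$ for $i\in\mathcal A$, the point $y$ lies in $x_*+V$.

We use the following result [9, Propositions 2.4 and 2.8, Theorem 2.16, Corollary 2.17]. *If a $C^3$ function has quadratic growth near an unconstrained local minimizer, then its nearby minimizers form a $C^2$ manifold. At each of them, the kernel of the Hessian is the tangent space.*

Apply this to $f$ on $x_*+V$. Near $x_*$, the set $\mathcal S$ is a $C^2$ manifold with tangent spaces $T(y)\subset V$. The form $\nabla^2f(y)$ restricted to $V$ is positive semidefinite with kernel $T(y)$. Write $T=T(x_*)$.

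For $d\in T$, take a $C^2$ curve $y(t)$ in $\mathcal S$ with $y(0)=x_*$ and $\dot y=d$. Dots denote derivatives at $t=0$. Put

$$\ell_i(t)=\log\lambda_i(y(t))\quad(i\in\mathcal A),\qquad G_1(x)=I+\sum_{i\in\mathcal I}\frac{a_ia_i^T}{\sigma_i(x)}.$$

With $G_1$ and $\sigma_i$ evaluated at $x_*$, define

$$\mathcal N=\Big\{r:\ r^TG_1d=\sum_{i\in\mathcal A}\dot\ell_i\,a_i^Tr\ \text{ for all }d\in T\Big\},\qquad \mathcal R=\{r\in\mathcal N:\ A_0r\ge0\}. \tag{8}$$

For $r\in\mathcal R$ and $d\in T$, the *curvature function* is

$$K(r,d)=\sum_{i\in\mathcal I}|a_i^Tr|\Big(\frac{a_i^Td}{\sigma_i}\Big)^2-r^TG_1\ddot y+\sum_{i\in\mathcal A}\ddot\ell_i\,a_i^Tr. \tag{9}$$

These formulas have a geometric meaning. Consider the map on $\mathcal S$ given by

$$\Phi(y)=y+\sum_{i\in\mathcal I}a_i\log\sigma_i(y)-\sum_{i\in\mathcal A}a_i\log\lambda_i(y).$$

It is an immersion, because $d^T\dot\Phi=d^TG_1d$. The space $\mathcal N$ is the normal space of its image, so $\dim\mathcal N=n-\dim T$. Moreover,

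$$K(r,d)=-r^T\ddot\Phi+2\sum_{i\in\mathcal I}\max\{0,-a_i^Tr\}\Big(\frac{a_i^Td}{\sigma_i}\Big)^2 .$$

The first term is the second fundamental form of $\Phi(\mathcal S)$, up to sign. In particular, $K$ does not depend on the curve chosen, and it is a quadratic form in $d$. The second term is due to the absolute values in $C$.

Our condition for quadratic convergence is:

**(AS.6)** $K(r,d)>0$ for all nonzero $r\in\mathcal R$ and all nonzero $d\in T$.

## 3. The smallest eigenvalue of the model Hessian

In §3 and §4, $x$ denotes a strictly feasible point near $x_*$ and outside $\mathcal S$. Let $y$ be a nearest point of $\mathcal S$, and put

$$v=x-y,\qquad \epsilon=\|v\|,\qquad H=\nabla^2f(y),\qquad \omega=\|r(x)\|_G .$$

Then $v\perp T(y)$, and $\sigma_i(x)=a_i^Tv=O(\epsilon)$ for $i\in\mathcal A$. The positive constants $c,\chi$ may change from line to line. Neither they nor the constants implied by $O(\cdot)$ and $\asymp$ depend on $x$ or $\Delta$.

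Along a curve in $\mathcal S$ through $y$ with velocity $d$, one has $\nabla f=\sum_{\mathcal A}\lambda_ia_i$. Differentiating once and twice gives

$$Hd=\sum_{i\in\mathcal A}\dot\lambda_ia_i,\qquad \nabla^3f(y)[d,d]+H\ddot y=\sum_{i\in\mathcal A}\ddot\lambda_ia_i. \tag{10}$$

Lemma 1 shows that $\mathcal R$ consists of the directions from which the residual can approach zero.

**Lemma 1.** *Assume that (AS.4) and (AS.5) hold. Then*

*(a) $\|r(x)\|\asymp\epsilon$;*

*(b) $\omega^2\asymp f(x)-f_*\asymp\epsilon^2+\sum_{i\in\mathcal A}\sigma_i(x)$, and hence $c\epsilon\le\omega\le\chi\sqrt\epsilon$;*

*(c) the limit points of $r(x)/\|r(x)\|$ as $x\to x_*$ are exactly the unit vectors of $\mathcal R$.*

*Proof.* Let $L=L(y)$ be the Jacobian of $r$ at $y$. Differentiate both identities (2) at $y$ in a direction $e$, and eliminate the derivatives of the inactive multipliers. This yields

$$a_i^TLe=\lambda_i(y)\,a_i^Te\quad(i\in\mathcal A),\qquad w^TG_1(y)Le=w^THe\quad(w\in V). \tag{11}$$

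If $Le=0$, then $e\in V$ and $e^THe=0$, so $e\in T(y)$. Conversely, $L$ vanishes on $T(y)$, because $r$ vanishes on $\mathcal S$. Thus $\ker L=T(y)$. Now $r(x)=Lv+O(\epsilon^2)$ and $v\perp T(y)$. Since $L$ and $T(y)$ depend continuously on $y$, (a) follows.

Taylor's formula gives

$$f(x)-f_*=\sum_{i\in\mathcal A}\lambda_i(y)\sigma_i(x)+O(\epsilon^2).$$

Together with (AS.5), this proves the second relation in (b). By (2),

$$\omega^2=r^TG_1(x)r+\sum_{i\in\mathcal A}\sigma_i\lambda_i^2 .$$

With (a), this proves the first relation.

For (c), take $y=x_*$ and $w=d\in T$ in (11). By (10),

$$d^TG_1Le=\sum_{i\in\mathcal A}\dot\lambda_i\,a_i^Te=\sum_{i\in\mathcal A}\dot\ell_i\,a_i^TLe .$$

So the range of $L(x_*)$ lies in $\mathcal N$, and the two spaces are equal by dimension. Every limit point therefore lies in $\mathcal N$. It lies in $\mathcal R$ because $a_i^Tr(x)=\sigma_i\lambda_i>0$ for $i\in\mathcal A$.

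Conversely, write a unit vector $\bar r\in\mathcal R$ as $L(x_*)e$. Then $A_0e\ge0$ by (11). Choose $e'$ with $A_0e'>0$. For small $t>0$, the point $x_*+te+t^2e'$ is strictly feasible and has residual $t\bar r+O(t^2)$. □

Using (2), the model Hessian can be written as

$$M=\nabla^2f(x)+R+\sum_{i\in\mathcal A}\frac{\lambda_i(x)}{\sigma_i(x)}a_ia_i^T,\qquad R=\sum_{i\in\mathcal I}\frac{|a_i^Tr(x)|}{\sigma_i(x)^2}a_ia_i^T=O(\epsilon). \tag{12}$$

The matrix $R$ is the contribution of the inactive constraints. Theorem 1 compares it with the other terms of order $\epsilon$.

**Theorem 1.** *Assume that (AS.4) and (AS.5) hold and that $T\ne\{0\}$. Let $x\to x_*$ along a sequence for which $r(x)/\|r(x)\|\to\bar r$. Then*

$$\frac{\operatorname{eig}_{\min}M(x)}{\|r(x)\|}\ \longrightarrow\ \kappa(\bar r)\overset{\rm def}=\min\{K(\bar r,d):d\in T,\ \|d\|=1\}.$$

*Proof.* Fix a $C^2$ parametrization of $\mathcal S$, and use the images of straight lines as curves. Then $\ddot y$ and $\ddot\lambda$ depend continuously on $y$ and $d$. For $d\in T(y)$ with $\|d\|\le1$, define

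$$\tilde d=d-A_0^+\delta,\qquad \delta_i=\frac{\sigma_i(x)\dot\lambda_i}{\lambda_i(x)}\quad(i\in\mathcal A),$$

where $A_0^+=A_0^T(A_0A_0^T)^{-1}$. Then $\tilde d-d$ is $O(\epsilon)$ and is orthogonal to $T(y)$.

By (10), the last sum in (12) maps $\tilde d$ to $-Hd$. Hence

$$M\tilde d=(\nabla^2f(x)-H)d+Rd+H(\tilde d-d)+O(\epsilon^2)=O(\epsilon). \tag{13}$$

Multiplying by $\tilde d^T$ and using (10) again,

$$\tilde d^TM\tilde d=\nabla^3f(y)[v,d,d]+d^TRd-\sum_{i\in\mathcal A}\frac{\sigma_i(x)\dot\lambda_i^2}{\lambda_i(x)}+o(\epsilon).$$

Since $\ddot y\in V$, (10) and (11) give

$$\nabla^3f(y)[v,d,d]=\sum_{i\in\mathcal A}\sigma_i(x)\ddot\lambda_i-r(x)^TG_1(y)\ddot y+O(\epsilon^2).$$

Substitute $\sigma_i(x)=a_i^Tr(x)/\lambda_i(x)$ for $i\in\mathcal A$, and recall that $\ddot\ell_i=\ddot\lambda_i/\lambda_i-\dot\lambda_i^2/\lambda_i^2$. It follows that

$$\frac{\tilde d^TM\tilde d}{\|r(x)\|}\to K(\bar r,\bar d)\qquad\text{whenever }d\to\bar d. \tag{14}$$

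Choosing $\bar d$ to attain $\kappa(\bar r)$ shows that the upper limit in the theorem is at most $\kappa(\bar r)$.

The form $\nabla^2f(x_*)$ is positive definite on $V\cap T^\perp$. Therefore $\nabla^2f(x_*)+NA_0^TA_0$ is positive definite on $T^\perp$ for some $N>0$. Near $x_*$, the coefficients $\lambda_i/\sigma_i$ in (12) exceed $N$. By continuity,

$$u^TMu\ge c\|u\|^2\qquad\text{for all }u\perp T(y). \tag{15}$$

Let $e$ be a unit eigenvector for the smallest eigenvalue of $M$. Let $d$ be its projection on $T(y)$, and write $e=\tilde d+u$, so that $u\perp T(y)$. By (13) and (15),

$$e^TMe\ge\tilde d^TM\tilde d+\tfrac c2\|u\|^2-\chi\epsilon^2 .$$

The left side is at most $\chi\epsilon$, and $\tilde d^TM\tilde d=O(\epsilon)$. Hence $u\to0$ and $\|d\|\to1$. Applying (14) along convergent subsequences of $d$ shows that the lower limit is at least $\kappa(\bar r)$. □

By Lemma 1 and compactness of the unit sphere, Theorem 1 has two consequences near $x_*$:

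$$M\succeq-\chi\epsilon I\ \text{ always},\qquad M\succeq c\epsilon I\ \text{ under (AS.6)}. \tag{16}$$

When $T=\{0\}$, both follow directly from (15).

## 4. Local convergence

We first collect estimates that hold for every radius and require no sign condition on $K$. Define

$$\zeta=\epsilon+(1+\nu)\|p\|,\qquad \lambda^p=-D^{-1}(C+\nu I)Ap .$$

The first equation in (5) becomes

$$A^T\lambda^p=\nabla f+(\nabla^2f+\nu I)p. \tag{17}$$

**Lemma 2.** *Assume that (AS.4) and (AS.5) hold. For $x$ near $x_*$ and any $\Delta>0$:*

*(a) $-\phi(p)\ge c\omega^2/(1+\nu)$, and $\nu\|p\|_G\le2\omega$ if $\nu\ge1$;*

*(b) $\lambda^p-\lambda=O(\zeta)$, $\ 1-\alpha=O(\zeta)$, and $\alpha\ge\theta_0/(1+\chi\zeta)$;*

*(c) $\zeta+\|p\|_G=O(\omega+\|p\|)$;*

*(d) $\psi(p^*)\le\alpha^2\phi(p)$, and $p^*$ satisfies (AS.1) and (AS.2) if $\alpha^2>\max\{\beta_{cs},\beta_{df}\}$.*

*Proof.* (a) By (3) and (16), $-\frac12G\preceq M\preceq\chi G$. The matrix $W=M+\nu G$ is positive semidefinite, and $Wp=-Gr$. For $\nu\ge1$,

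$$\tfrac\nu2\|p\|_G^2\le p^TWp=-r^TGp\le\omega\|p\|_G .$$

For every $\nu$, the Cauchy-Schwarz inequality gives

$$\omega^4=(r^TWp)^2\le(\chi+\nu)\,\omega^2\,p^TWp .$$

Since $-\phi(p)=\frac12p^TWp+\frac\nu2\|p\|_G^2$, both claims follow.

(b) For $i\in\mathcal I$, one has $\lambda_i=O(\epsilon)$ and $\lambda_i^p=O((\epsilon+\nu)\|p\|)$. By (2) and (17), $A^T(\lambda^p-\lambda)=O(\zeta)$. Linear independence of the active rows then gives $\lambda^p-\lambda=O(\zeta)$. Consequently,

$$\frac{|a_i^Tp|}{\sigma_i}=\frac{|\lambda_i^p|}{\lambda_i+\nu}\le1+\chi\zeta\qquad(i\in\mathcal A). \tag{18}$$

For $i\in\mathcal I$ the same ratio is $O(\|p\|)$. Thus $\beta\ge1/(1+\chi\zeta)$, and (6) gives the bounds on $\alpha$.

(c) The bound on $\zeta$ follows from (a) and $\epsilon=O(\omega)$. By (18) and Lemma 1(b),

$$\|p\|_G^2\le\chi\|p\|^2+\chi(1+\zeta)^2\omega^2 .$$

Since $\omega$ is bounded, this gives the bound on $\|p\|_G$.

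(d) Since $\nabla f^Tp\le0$ and $\alpha\le1$, we have $\psi(\alpha p)\le\phi(\alpha p)\le\alpha^2\phi(p)$. Also $\phi(p)<0$ and $\phi(p)\le\phi(g^*)$. Finally, $\tilde D=D$ near $x_*$, because $\sigma_i+\lambda_i>0$ there for every $i$. □

The next lemma reduces quadratic convergence to one bound on the step.

**Lemma 3.** *Assume that (AS.4) and (AS.5) hold. Assume further that, for all $x$ near $x_*$ and all $\Delta>0$,*

$$\|p\|\le\chi\epsilon\qquad\text{whenever }\nu\le1. \tag{19}$$

*Then*

*(a) TRAM is locally quadratically convergent at $x_*$;*

*(b) any infinite run having $x_*$ as a limit point converges to $x_*$ Q-quadratically, and for large $k$ it accepts the damped step $p_k^*$ with $\nu_k=0$.*

*Proof.* By (19) and Lemma 2,

$$(1+\nu)\|p\|=O(\omega),\qquad \|p\|_G=O(\omega),\qquad 1-\alpha=O(\omega). \tag{20}$$

Near $x_*$ the algorithm therefore takes $s=p^*$, and

$$-\psi(s)\ge\frac{c\,\omega^2}{1+\nu}\ge c\,\omega\|s\| .$$

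The error of the model $\psi$ is $O(\|s\|^3)=O(\omega^2\|s\|)$, so $\rho=1+O(\omega)$. The step is accepted and the radius is not reduced.

Write $f_k=f(x_k)$. Since $\omega_k^2\asymp f_k-f_*$, the decrease obtained implies

$$\|s_k\|\le\chi\big(\sqrt{f_k-f_*}-\sqrt{f_{k+1}-f_*}\big).$$

Summing shows that, if some $x_{k_0}$ is close enough to $x_*$, all later iterates stay in the neighborhood where these estimates hold. Moreover, the iterates converge and $\Delta_k\ge\Delta_{k_0}$ for $k\ge k_0$.

If $\nu_k\ge1$, then $\nu_k\le2\omega_k/\Delta_{k_0}$ by (5) and Lemma 2(a). So $\{\nu_k\}$ is bounded, and $f_k-f_{k+1}\ge c\omega_k^2/(1+\nu_k)$ forces $\omega_k\to0$. By (20), the trust region constraint is eventually inactive, and then $\nu_k=0$. For fixed $\Delta_0$ and $x_0$ close enough to $x_*$, this holds from $k=0$ on, because $\omega_k=O(\omega_0)$.

Consider now a step with $\nu=0$, and let $x^+=x+\alpha p$. By (19) and Lemma 2(b), the quantities $p$, $1-\alpha$ and $\lambda^p-\lambda$ are all $O(\epsilon)$. Hence

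$$\sigma_i(x^+)=\sigma_i(x)\Big(1-\alpha\frac{\lambda_i^p}{\lambda_i}\Big)=O(\epsilon^2)\quad(i\in\mathcal A),\qquad \lambda_i^p=O(\epsilon^2)\quad(i\in\mathcal I).$$

Thus $D(x^+)\lambda^p=O(\epsilon^2)$. By (17), also $\nabla f(x^+)-A^T\lambda^p=O(\epsilon^2)$. The identity

$$(AA^T+D(x^+))(\lambda(x^+)-\lambda^p)=A(\nabla f(x^+)-A^T\lambda^p)-D(x^+)\lambda^p$$

then gives $\lambda(x^+)-\lambda^p=O(\epsilon^2)$, and so $r(x^+)=O(\epsilon^2)$. By Lemma 1(a), $\epsilon(x^+)=O(\epsilon^2)$. This proves (7).

In (b), the limit of the run must be $x_*$. For large $k$,

$$\epsilon(x_k)\le\|x_k-x_*\|\le\sum_{j\ge k}\|s_j\|\le\chi\,\epsilon(x_k).$$

So the convergence is Q-quadratic. □

**Theorem 2.** *Assume that (AS.4), (AS.5) and (AS.6) hold. Then TRAM is locally quadratically convergent at $x_*$. Any infinite run having $x_*$ as a limit point converges to $x_*$ Q-quadratically, and eventually takes the damped Newton steps $-\alpha_kM_k^{-1}\nabla f(x_k)$.*

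*Proof.* It suffices to verify (19). For $0\le\nu\le1$, let

$$p_0=-v+A_0^+\delta,\qquad \delta_i=\sigma_i(x)\,\frac{\lambda_i(x)+\nu-\lambda_i(y)}{\lambda_i(x)+\nu}\quad(i\in\mathcal A).$$

Then $\delta=O(\epsilon(\epsilon+\nu))$, and $(\lambda_i(x)+\nu)\,a_i^Tp_0/\sigma_i(x)=-\lambda_i(y)$ for $i\in\mathcal A$. By (12),

$$(M+\nu G)p_0+\nabla f(x)=\nabla f(x)-\nabla f(y)+\big(\nabla^2f(x)+R+\nu G_1(x)\big)p_0=O(\epsilon(\epsilon+\nu)).$$

By (16), $M+\nu G\succeq(c\epsilon+\nu)I$. Therefore $p-p_0=O(\epsilon)$, and $p=O(\epsilon)$. □

Theorem 3 shows that the sign condition is sharp, apart from the borderline case in which the minimum of $K$ is zero.

**Theorem 3.** *Assume that (AS.4) and (AS.5) hold and that $T\ne\{0\}$.*

*(a) If $\kappa(r)<0$ for some $r\in\mathcal R$, then TRAM is not locally quadratically convergent at $x_*$.*

*(b) Assume that $\kappa(r)<0$ for every nonzero $r\in\mathcal R$. Let an infinite run converge to $x_*$, with $s_k=p_k^*$ for large $k$ and $\Delta_{k+1}\ge\gamma_0\Delta_k$ for a constant $\gamma_0\in(0,1)$. Then*

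$$\limsup_{k\to\infty}\|x_k-x_*\|^{1/k}\ge\gamma_0^2 .$$

*Proof.* When $M$ has a negative eigenvalue, (5) implies $\nu>0$. Lemma 2(c) then gives

$$\Delta=\|p\|_G\le\chi(\omega+\|p\|). \tag{21}$$

(a) By Lemma 1(c) and Theorem 1, $M$ has a negative eigenvalue at points $x_0$ arbitrarily close to $x_*$. Fix a small $\Delta_0$. At these points, Lemma 2 gives $1-\alpha=O(\omega+\Delta_0)$, so $s_0=p_0^*$. By (21), $\|s_0\|\ge c\Delta_0$ once $x_0$ is close enough to $x_*$. As $x_0\to x_*$, an accepted step violates the first inequality in (7), and a rejected step violates the second.

(b) By Theorem 1, (21) holds for all large $k$. There are infinitely many accepted steps, since the run is infinite and converges to a point of $\mathcal S$. By Lemma 2(b,c), $\|s_k\|\ge c\min\{1,\|p_k\|\}$. The accepted steps tend to zero, so eventually they satisfy $\|s_k\|\ge c\|p_k\|$. For these $k$, Lemma 1(b) and (21) give

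$$\gamma_0^k\Delta_0\le\Delta_k\le\chi\max\{\|x_k-x_*\|,\|x_{k+1}-x_*\|\}^{1/2}.$$

This proves the claim. □

Two nonconvex examples, both with $x_*=0$, illustrate the threshold.

*Example 1.* Minimize $x_1(1+\tau x_2)$ subject to $0\le x_1\le1$ and $|x_2|\le1$. The solution set is flat, but the multiplier $1+\tau x_2$ varies along it. The cone $\mathcal R$ is the ray through $r=(3,\tau)$, and

$$K(r,e_2)=2|\tau|-3\tau^2 .$$

Theorem 2 applies for $0<|\tau|<2/3$, and Theorem 3 applies for $|\tau|>2/3$. If the two inactive bounds on $x_2$ are deleted, then $K<0$ for every $\tau\ne0$.

*Example 2.* Minimize $\frac12(x_3-\tau x_1x_2)^2$ over the tetrahedron $1\pm x_1+x_3\ge0$, $\ 1\pm x_2-x_3\ge0$. No constraint is active, $G_1=\operatorname{diag}(3,3,5)$, and $\mathcal R=\mathbb Re_3$. Here

$$K(\pm e_3,d)=2(d_1^2+d_2^2)\mp10\,\tau d_1d_2 .$$

Convergence is quadratic for $|\tau|<2/5$. For $|\tau|>2/5$, a run as in Theorem 3(b) cannot converge faster than linearly.

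## 5. Convex problems

For a convex objective, only the first sum in (9) survives. Its positivity is governed by the following property of $A$.

**(PR)** There are no nonzero orthogonal vectors $r,d$ such that $(a_i^Tr)(a_i^Td)=0$ for all $i$.

Without the word "orthogonal", this is the complement property of [2]. That property characterizes phase retrieval in $\mathbb R^n$ and requires at least $2n-1$ vectors. Lemma 4 adapts the arguments of [2] to unit vectors.

**Lemma 4.** *Assume that $n\ge2$.*

*(a) (PR) holds if and only if any two unit vectors $u,w$ with $|a_i^Tu|=|a_i^Tw|$ for all $i$ satisfy $u=\pm w$.*

*(b) (PR) fails if $m\le2n-3$, and it fails for simple bounds. It holds for almost every $A$ if $m\ge2n-2$.*

*Proof.* For (a), put $r=u+w$ and $d=u-w$. Then $r^Td=\|u\|^2-\|w\|^2$ and $(a_i^Tr)(a_i^Td)=(a_i^Tu)^2-(a_i^Tw)^2$.

If $m\le2n-3$, split the rows into groups of at most $n-1$ and at most $n-2$ rows. Choose $d\neq0$ orthogonal to the first group. Then choose $r\neq0$ orthogonal to $d$ and to the second group. For simple bounds, take $r=e_1$ and $d=e_2$.

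Since adding rows preserves (PR), it remains to treat $m=2n-2$. For almost every $A$, any $n$ rows are independent. A pair violating (PR) then splits the rows into two groups of exactly $n-1$, whose generalized cross products are orthogonal. For each of the finitely many splittings, this is a polynomial equation in $A$. The polynomial is nonzero, as is seen by taking the two groups equal and independent. □

**Theorem 4.** *Assume that $n\ge2$. TRAM is locally quadratically convergent at every minimizer satisfying (AS.4) and (AS.5), of every convex objective on $\mathcal F$, if and only if (PR) holds. More precisely:*

*(a) Assume (PR) and let $x_*\in\mathcal F$. There is a $\chi_*>0$, depending only on $A$, $b$ and $x_*$, with the following property. If $f$ satisfies (AS.4) and (AS.5) at $x_*$, and every unit $d\in T$ is the velocity of a curve in $\mathcal S$ with*

$$\|G_1\ddot y\|+\sum_{i\in\mathcal A}\|a_i\|\big(|\dot\ell_i|+|\ddot\ell_i|\big)<\chi_*, \tag{22}$$

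*then (AS.6) holds. Condition (22) is automatic when $f$ is convex.*

*(b) Assume that (PR) fails and let $x_*\in int(\mathcal F)$. There are a coercive convex $C^3$ function satisfying (AS.4) and (AS.5) at $x_*$, and starting points $x_0\to x_*$, such that the first step with $\Delta_0=1$ is accepted and*

$$\|x_1-x_0\|\ge c,\qquad \epsilon(x_1)\ge c\,\epsilon(x_0)$$

*for a constant $c>0$.*

*Proof.* (a) Assume $V\neq\{0\}$, since otherwise (AS.6) is vacuous. Let $\chi_*$ be the minimum of

$$\sum_{i\in\mathcal I}|a_i^Tr|\Big(\frac{a_i^Td}{\sigma_i}\Big)^2+|r^TG_1d|$$

over unit vectors $r\in\mathbb R^n$ and $d\in V$. If this expression vanishes, then $(a_i^Tr)(a_i^Td)=0$ for all $i$, and $r^Td=r^TG_1d=0$. So (PR) implies $\chi_*>0$.

For a unit vector $r\in\mathcal N$, (8) gives $|r^TG_1d|\le\sum_{\mathcal A}\|a_i\||\dot\ell_i|$. By (9), $K(r,d)$ is at least $\chi_*$ minus the left side of (22). This proves (AS.6).

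If $f$ is convex, then $\mathcal S$ is convex, so it coincides with $x_*+T$ near $x_*$. Take $y(t)=x_*+td$. Along this line $d^T\nabla^2f\,d=0$ and $\nabla^2f\succeq0$, so $\nabla^2f\,d=0$. By (10), the multipliers are constant. The left side of (22) is therefore zero.

(b) Translate $x_*$ to the origin, and let $r,d$ violate (PR). Put $h=G(0)r$, and normalize so that $\|h\|=\|d\|=1$. By (3), $h^Td=0$. Write $x=z+td$ with $z\perp d$. For a small $\delta>0$, define

$$f(x)=\tfrac12\|z\|^2+\tfrac\delta2\,q(t)\sin^2(h^Tz)+\max\{0,|t|-\tfrac12\}^4,\qquad q(t)=\delta\sin t+1-\cos t .$$

This function is $C^3$. Let $\delta\le1/64$, and abbreviate $S=|\sin(h^Tz)|$. The blocks of the Hessian satisfy

$$f_{zz}\succeq\tfrac12I,\qquad \|f_{zt}\|\le2\delta S,\qquad f_{tt}\ge\tfrac\delta8S^2 .$$

For the last bound, note that $q''\ge\frac14$ when $|t|\le1$, and that the quartic term has second derivative at least $3$ when $|t|\ge1$. Since $8\delta^2\le\delta/8$, the Schur complement is nonnegative, and $f$ is convex.

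Also $f\ge\frac14\|z\|^2+\max\{0,|t|-\frac12\}^4$, and $f$ vanishes when $z=0$ and $|t|\le\frac12$. Hence $f$ is coercive and satisfies (AS.4) and (AS.5). Reduce $\delta$ so that $2\delta d\in int(\mathcal F)$ and $\|2\delta d\|_{G(0)}<1$.

Start from $x_0=\xi h$ with $\xi\downarrow0$. Then $\nabla f(x_0)=\xi h+O(\xi^2)$, so $r(x_0)=\xi r+O(\xi^2)$. Every row with $a_i^Td\ne0$ has $a_i^Tr=0$. By (12),

$$R=O(\xi),\qquad Rd=O(\xi^2).$$

Pass to a sequence along which $d^TRd/\xi^2$ converges to some $\varkappa\ge0$. For $u\perp d$, the quadratic $\phi(\xi u+\tau d)/\xi^2$ in the variables $(u,\tau)$ converges to

$$h^Tu+\tfrac12\|u\|^2+\delta^2\tau\,h^Tu+\tfrac12\delta^2\tau+\big(\tfrac\delta4+\tfrac\varkappa2\big)\tau^2. \tag{23}$$

This limit is strictly convex. Its minimizer is

$$\bar\tau=\frac{\delta^2}{\delta-2\delta^4+2\varkappa}\in(0,2\delta],\qquad \bar u=-(1+\delta^2\bar\tau)h .$$

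For small $\xi$, therefore, $M$ is positive definite and the Newton step is $\xi(\bar u+o(1))+(\bar\tau+o(1))d$. It lies inside the trust region and is strictly feasible. Hence $\alpha=\theta\to1$, and $s_0=p_0^*$ by Lemma 2(d). The trial point satisfies

$$\|s_0\|\to\bar\tau,\qquad \frac{\epsilon(x_0+s_0)}{\epsilon(x_0)}\to\|h+\bar u\|=\delta^2\bar\tau>0 .$$

It remains to check that the step is accepted. The quotient $\psi(s_0)/\xi^2$ converges to the value of (23) at $(\bar u,\bar\tau)$ with the $\varkappa$ term omitted. This value is $-\frac12+O(\delta^3)$. The quotient $(f(x_0+s_0)-f(x_0))/\xi^2$ converges to $-\frac12+O(\delta^6)$. Both estimates are uniform in $\varkappa\ge0$. So $\rho_0>\mu$ for small $\delta$ and all sufficiently small $\xi$.

The equivalence follows from (a), (b) and Theorem 2. □

Property (PR) depends on the description of $\mathcal F$, and not only on the set. For example, append to a bounded box $n-1$ strictly redundant constraints with generic normals. There are then $2n-1$ normal directions, any $n$ of which are independent, so (PR) holds. The feasible region and assumptions (AS.4) and (AS.5) are unchanged. Yet TRAM becomes locally quadratically convergent at all the minimizers covered by Theorem 4.

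The objective in Theorem 4(b) is necessarily nonquadratic. To show this, we use the bound of Stewart [11] and Todd [12]. *If $B$ has full column rank, then $\|(B^TWB)^{-1}B^TW\|$ is bounded over all positive definite diagonal matrices $W$.*

**Theorem 5.** *Assume that $f$ is linear or convex quadratic, and that (AS.4) holds at a minimizer $x_*$. Then both conclusions of Lemma 3 hold, for any matrix $A$.*

*Proof.* Let $Q=\nabla^2f$ and $\lambda_*=\lambda(x_*)$. Then

$$f(x)-f_*=\lambda_*^T\sigma(x)+\tfrac12\|Q^{1/2}(x-x_*)\|^2 .$$

Near $x_*$, the set $\mathcal S$ is therefore $x_*+(V\cap\ker Q)$, and (AS.5) holds. Moreover, $\nabla f(x)=A^T\lambda_*+Qv$.

For $0<\nu\le1$, put $w_i=(|\lambda_i(x)|+\nu)/\sigma_i(x)$. The solution $p(\nu)$ of the linear system in (5) minimizes

$$\|Q^{1/2}(p+v)\|^2+\sum_{i=1}^mw_i\Big(a_i^Tp+\frac{(\lambda_*)_i}{w_i}\Big)^2+\nu\|p\|^2 .$$

This is a diagonally weighted least squares problem with the fixed matrix $[Q^{1/2};A;I]$. Its right-hand side is $O(\epsilon)$, because $(\lambda_*)_i/w_i$ is zero for $i\in\mathcal I$ and $O(\sigma_i)$ for $i\in\mathcal A$. The Stewart-Todd bound gives $\|p(\nu)\|\le\chi\epsilon$.

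If $\nu=0$, then $p$ is the minimizer of $\phi$ of least $G$-norm. This is the limit of $p(\nu)$ as $\nu\downarrow0$, so it obeys the same bound. Thus (19) holds, and Lemma 3 applies. □

## 6. Conclusion

The inactive constraints in TRAM act as a regularization of the order of the residual. For $C^3$ objectives, under linear independence, strict complementarity and quadratic growth, their effect is measured by the curvature function $K$. Positivity of $K$ replaces second order sufficiency in the quadratic convergence theorem of [4], and a negative value rules out local quadratic convergence. The polyhedra on which all convex objectives are covered are characterized by phase retrieval on the unit sphere.

The negative statements in Theorems 3(a) and 4(b) concern the uniform estimate (7). They do not exclude fast convergence of individual runs. When the minimum of $K$ is zero, both outcomes occur, as Theorems 4(b) and 5 show, and higher order terms would be needed to separate them. Finally, strict complementarity is required at $x_*$ itself, which excludes the relative boundary of the optimal face of a linear program. Whether the inactive and weakly active constraints together regularize the method at such points remains open.
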